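\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\SCW}{\mathrm{SCW}}
\newcommand{\rowsp}{\mathrm{rowsp}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\tr}{\mathrm{tr}}

\title{The Price of Sparsity in Learning-Based Low-Rank Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indyk, Vakilian and Yuan compute a rank-$k$ approximation of a matrix $A$ from a sketch $SA$, where $S$ has one non-zero per column, with a random position and a learned value. We determine how accurate such sparse sketches can be when the learning is perfect.

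If the positions stay random, then for $k\ge2$ a $(1+\eps)$-approximation needs $\Omega(k/\eps)$ rows in the worst case, whatever values are learned. If the positions are learned too, the number of rows is $\Theta(k/\eps^{(k-1)/(k+1)})$, with absolute constants. This improves on the $O(k/\eps)$ bound of row subset selection. With $s$ non-zeros per column, for fixed $2\le s<k$, the optimal error of $m$ rows is $\Theta(m^{-(k+s)/(k-s)}/\log m)$.

Finally, we extend these bounds to distributions of matrices. We round any dense learned sketch to a sparse one without looking at the data, and show that the resulting increase in loss is optimal.
\end{abstract}

\section{Introduction}
Many fast algorithms for low-rank approximation first compress the $n\times d$ input $A$ to $SA$, where $S$ has $m\ll n$ rows, and then find the best rank-$k$ approximation of $A$ in the row space of $SA$~\cite{Sar06,CW09,CW13}. Traditionally $S$ is random. Indyk, Vakilian and Yuan~\cite{IVY19} showed experimentally that the error drops considerably when $S$ is trained on past inputs. To keep $SA$ cheap to compute, they take $S$ to be a CountSketch matrix, with a single non-zero in each column. They leave the non-zeros at their random positions and train only the values. Later work trains the positions as well~\cite{LLLVW23,SO23}.

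A learned sketch can fall short for three reasons: there are too few samples, the optimization fails, or the class of sketches contains no good one. We study the third. For dense sketches it has a simple baseline: if the top $k$ left singular vectors of $A$ can be predicted, then using them as the rows of $S$ gives the optimal approximation. A CountSketch cannot copy this solution, because its rows have disjoint supports. This leads to the question: \emph{how much accuracy does a learned sketch lose by being sparse?}

To our knowledge, the best available bound comes from selecting rows of $A$. It gives a $(1+\eps)$-approximation with $O(k/\eps)$ rows~\cite{BDM14}, which is optimal for row selection~\cite{DV06}. But a dense random sketch achieves the same bound with no knowledge of $A$~\cite{CW09}. It was thus unclear whether any amount of training lets a sparse sketch improve on the rate $1/\eps$.

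\paragraph{Our Results.}
We give matching upper and lower bounds for every level of sparsity. We first let the sketch depend arbitrarily on the input, as if the training set consisted of the test matrix itself. Table~\ref{tab:results} summarizes the answer, with $s$ denoting the number of non-zeros per column.

\begin{table}[h]
\centering
\caption{Rows needed for a $(1+\eps)$-approximation of a worst-case matrix, for $k\ge2$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Sketch}&\textbf{Rows}&\textbf{Reference}\\\hline
Dense random&$O(k/\eps)$&\cite{CW09}\\
Best subset of rows&$\Theta(k/\eps)$&\cite{DV06,BDM14}\\\hline
$s=1$, random positions, best values&$\Theta(k^2+k/\eps)$&Section~\ref{sec:fixed}\\
$s=1$, best positions and values&$\Theta\big(k\,\eps^{-\frac{k-1}{k+1}}\big)$&Theorem~\ref{thm:one}\\
$2\le s<k$, best positions and values&$\Theta_k\big((\eps\log\frac1\eps)^{-\frac{k-s}{k+s}}\big)$&Theorem~\ref{thm:general}\\\hline
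\end{tabular}
\end{table}

\begin{itemize}
\item Learning the values alone leaves the worst-case rate at $1/\eps$, for every $s<k$.
\item Learning the positions changes the exponent. With $s=1$, the number of rows is of order $\eps^{-1/3}$ for $k=2$ and $\eps^{-1/2}$ for $k=3$. The improvement disappears once $k\ge\log(1/\eps)$. In that range even a CountSketch that knows its input needs $\Omega(k/\eps)$ rows.
\item From $s=2$ on, there is a further saving of exactly one logarithmic factor in the error.
\end{itemize}

The same rates govern distributions of matrices, where the singular vectors vary from input to input. Given any dense sketch $W$ with a fixed number $r>s$ of rows, we construct a sparse sketch with $m$ rows whose expected loss is at most $1+O(\gamma^2m^{-(r+s)/(r-s)})$ times that of $W$, again with a logarithmic saving for $s\ge2$. Here $\gamma$ measures how well conditioned $W$ is on the input. The dependence on both $m$ and $\gamma$ is optimal (Theorem~\ref{thm:dist}).

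\subsection{Related work}
The sample complexity of learning sketches was studied in~\cite{BIW22,SO23}. Those bounds compare a trained sketch with the best one in its class, whose quality is our subject. Closer to us, Indyk, Wagner and Woodruff~\cite{IWW21} set the values in each bucket to a singular vector of that bucket, and prove a guarantee on the training matrix with $\mathrm{poly}(k,1/\eps,\log n)$ rows. Li, Lin, Liu, Vakilian and Woodruff~\cite{LLLVW23} learn the positions and obtain $O(k\log k+k/\eps)$ rows. They also note that random positions need $\Omega(k^2)$ rows even after the values are trained. Their algorithm puts similar rows of $A$ in the same bucket, although their bound uses only its row sampling step. Theorem~\ref{thm:one} shows how much can be gained from such grouping.

We borrow several ideas. Rows of large leverage are treated separately, as in~\cite{CW13,LLLVW23}. Unbiased rounding to a codebook through convex combinations is used in gradient quantization~\cite{GKMM21}. Lemma~\ref{lem:single} rests on a standard inequality, see~\cite[Lemma~3.1]{BDM14}. Counting sign patterns to prove approximation lower bounds goes back to Warren~\cite{War68}, and the exact containment of a subspace in a sparsely generated one was studied in~\cite{PP06}. The logarithmic saving adapts the random universal sets with which Alon, Bukh and Sudakov~\cite{ABS09} solved a problem of Erd\H{o}s and Newman on additive bases.

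\section{Preliminaries}
\paragraph{Notation.}
We write $[A]_k$ for a best rank-$k$ approximation of $A$, $\rowsp(A)$ for its row space, and $e_1,e_2,\dots$ for the standard basis. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A subscript, as in $O_r(\cdot)$, shows what the hidden constant may depend on. Otherwise hidden constants are absolute.

\paragraph{How sketching works.}
The Sarl\'os--Clarkson--Woodruff algorithm returns $\SCW(S,A)=[AV]_kV^\top$, where the columns of $V$ are an orthonormal basis of $\rowsp(SA)$. The output can be written as $AZZ^\top$, where $Z$ has at most $k$ orthonormal columns, all in $\rowsp(SA)$. By~\cite[Lemma~4.3]{CW09}, its loss is
\begin{equation}\label{eq:loss}
\LL(S,A):=\|A-\SCW(S,A)\|_F^2=\min_{\rank(X)\le k}\|A-XSA\|_F^2 .
\end{equation}
In particular, $\LL(S,A)\le\LL(\Phi S,A)$ for every matrix $\Phi$. If $\rank(A)>k$, we define
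\[
\Err(S,A)=\frac{\LL(S,A)}{\|A-[A]_k\|_F^2}-1 .
\]
Using unsquared norms, as in~\cite{IVY19}, changes an error of at most $1$ by a constant factor.

\paragraph{Sketching matrix.}
A matrix is \emph{$s$-sparse} if each column has at most $s$ non-zeros. A \emph{pattern} lists $s$ allowed positions in each column. The best worst-case error is
\[
\Err^*_{k,s}(m)=\sup_{A}\ \inf_{S}\ \Err(S,A),
\]
where $A$ ranges over matrices of any size with rank above $k$, and $S$ over $s$-sparse matrices with $m$ rows. It is zero when $m\ge s\ge k$, so we assume $s<k$ when discussing it.

\begin{fact}[Row selection]\label{fact:css}
If $m\ge2k$, then $\Err^*_{k,1}(m)\le39k/m$.
\end{fact}
Indeed, by~\cite[Theorem~1.2]{BDM14}, some $2k$ rows of $A$ give error at most $(1-2^{-1/2})^{-2}<12$. Adding $t$ rows by adaptive sampling~\cite{DRVW06} turns a loss $L$ into an expected loss of at most $\|A-[A]_k\|_F^2+kL/t$. So the error is at most $\min\{12,13k/(m-2k)\}$.

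\section{Rounding Algorithm}
All our sketches, apart from those of Fact~\ref{fact:css}, are obtained by rounding a dense sketch $W\in\R^{r\times n}$ with orthonormal rows. We number its columns so that $\|w_1\|\ge\dots\ge\|w_n\|$. Since $\|W\|_F^2=r$,
\begin{equation}\label{eq:lev}
\|w_i\|^2\le r/i .
\end{equation}
A \emph{dictionary} is a matrix $\Phi$ with $r$ rows, whose columns we call \emph{atoms}. Let $\spn_s(\Phi)$ be the set of linear combinations of at most $s$ atoms. Each atom corresponds to one row of the sketch.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input:} $W\in\R^{r\times n}$ and a dictionary $\Phi$ with at most $m$ atoms
\FOR{$i=1,\dots,n$ independently}
\STATE draw a random $\tilde w_i\in\spn_s(\Phi)$ with $\E\tilde w_i=w_i$
\STATE write $\tilde w_i=\Phi S_i$, where $S_i$ has at most $s$ non-zeros
\ENDFOR
\STATE \textbf{Return:} the matrix $S$ with columns $S_1,\dots,S_n$
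\end{algorithmic}
\caption{Rounding a dense sketch}
\label{alg:round}
\end{algorithm}

We say that $\Phi$ \emph{$\delta$-rounds} $x$ if some random $\tilde x\in\spn_s(\Phi)$ has mean $x$ and always satisfies $\|\tilde x-x\|\le\delta\|x\|$. Every atom is $0$-rounded. For other vectors we use the following consequence of the separation theorem.

\begin{fact}\label{fact:hull}
Let $Y\subset\R^r$ be compact. If for each unit vector $v$ some $y\in Y$ has $\langle y-x,v\rangle\ge0$, then $x$ is a convex combination of points of $Y$.
\end{fact}

The rounding error $\Delta=\Phi S-W$ has independent columns $\Delta_i$ of mean zero. Let $\tau\ge\max_i\E\|\Delta_i\|^2$. For any fixed matrix $Y$ with rows $y_1,\dots,y_n$, the cross terms vanish in expectation, and so
\begin{equation}\label{eq:var}
\E\|\Delta Y\|_F^2=\sum_i\E\|\Delta_i\|^2\,\|y_i\|^2\le\tau\|Y\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:single}
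Let $W=U^\top$, where $U$ holds the top $k$ left singular vectors of $A$. If $k\tau\le1/100$, then $\Err(S,A)\le80\tau$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
Let $R=A-UU^\top A$. By \eqref{eq:var} and Markov's inequality, with probability at least $1-4k\tau-1/20\ge0.9$ we have both $\|\Delta U\|_F\le1/2$ and $\|\Delta R\|_F^2\le20\tau\|R\|_F^2$. Now $\Phi SA=(I+\Delta U)U^\top A+\Delta R$. Hence $X=U(I+\Delta U)^{-1}$ satisfies $A-X\Phi SA=R-X\Delta R$. Since $U^\top R=0$ and $\|X\|\le2$, \eqref{eq:loss} gives
\[
\LL(S,A)\le\|R\|_F^2+\|X\Delta R\|_F^2\le(1+80\tau)\|R\|_F^2 .\qedhere
\]
\end{proof}

Conversely, a good sketch yields a good dictionary. For $U\in\R^{n\times r}$ with orthonormal columns, define
\[
\dist(U,S)=\min_{\Phi}\|U^\top-\Phi S\|_F .
\]
Its square is the sum of the squared distances from the columns of $U$ to $\rowsp(S)$.

\begin{lemma}\label{lem:hard}
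Let $U\in\R^{n\times k}$ have orthonormal columns, with $n>k$, and let $A=I+UU^\top$. Then every $S$ satisfies $\Err(S,A)\ge\frac{3}{4n}\dist(U,S)^2$.
\end{lemma}
\begin{proof}
Write $\SCW(S,A)=AZZ^\top$. The columns of $A^{-1}Z$ lie in $\rowsp(S)$. As $2A^{-1}U=U$ and $\|A^{-1}\|=1$,
\[
\dist(U,S)\le\|U-2A^{-1}ZZ^\top U\|_F\le2\|U-ZZ^\top U\|_F .
\]
Since $A^2=I+3UU^\top$, we also have $\LL(S,A)=\tr(A^2(I-ZZ^\top))\ge n-k+3\|U-ZZ^\top U\|_F^2$. Finally, $\|A-[A]_k\|_F^2=n-k$.
\end{proof}

\section{The Case of $s=1$}
We start with the sparsity used in~\cite{IVY19}, for which our bounds are tight in all parameters.

\begin{theorem}\label{thm:one}
For all $k\ge2$ and $m\ge2k$,
\[
\Err^*_{k,1}(m)=\Theta\Big(\frac km\cdot m^{-2/(k-1)}\Big).
\]
\end{theorem}

At least $k$ rows are always needed, and $1\le k^{2/(k+1)}\le2$. So the theorem says that error $\eps\le1$ takes $\Theta(k\,\eps^{-(k-1)/(k+1)})$ rows. For the lower bound we use a frame whose directions are well separated.

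\begin{lemma}\label{lem:pack}
For $m\ge r\ge2$, there is $U\in\R^{n\times r}$ with orthonormal columns and $2m\le n\le3m$ such that $\dist(U,S)^2=\Omega(r\,m^{-2/(r-1)})$ for every $1$-sparse $S$ with $m$ rows.
\end{lemma}
\begin{proof}
We measure the distance between two lines through the origin by the sine of their angle. This is a metric, as it is the spectral norm of the difference of their projections. The squared distance from a uniformly random line to a fixed one is distributed as $a/(a+b)$, for independent $a\sim\chi^2_{r-1}$ and $b\sim\chi^2_1$. Adding another independent $\chi^2_1$ to $b$ decreases this ratio and gives it the law $\mathrm{Beta}(\frac{r-1}2,1)$. So the distance is at most $\delta$ with probability at most $\delta^{r-1}$.

Let $n=r\lceil2m/r\rceil$ and $\delta=(2rn)^{-1/(r-1)}\ge m^{-1/(r-1)}/12$. Given at most $n$ lines, a random orthonormal basis has all its lines at distance more than $\delta$ from them with probability at least $1-rn\delta^{r-1}=1/2$. We can therefore pick $n/r$ orthonormal bases in turn, whose vectors $x_1,\dots,x_n$ span lines at pairwise distances more than $\delta$. The matrix $U$ with rows $\sqrt{r/n}\,x_i^\top$ has orthonormal columns.

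If $S$ is $1$-sparse, the columns of $\Phi S$ lie on $m$ lines. Each of these lines is within $\delta/2$ of at most one $x_i$. Thus $\|U^\top-\Phi S\|_F^2\ge\frac rn(n-m)\frac{\delta^2}4\ge r\delta^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The lower bound follows from Lemmas~\ref{lem:hard} and~\ref{lem:pack} with $r=k$.

For the upper bound, let $\delta=12(m/2)^{-1/(k-1)}\le24m^{-1/(k-1)}$. If $\delta>1/10$, then $m^{-2/(k-1)}=\Omega(1)$ and Fact~\ref{fact:css} suffices. So assume $\delta\le1/10$, which implies $m\ge2\cdot120^{k-1}\ge60k^2$.

Take a maximal $\delta$-separated subset of the unit sphere in $\R^k$. The open balls of radius $\delta/2$ around its points are disjoint, so its size is at most
\[
\frac{(1+\delta/2)^k-(1-\delta/2)^k}{(\delta/2)^k}\le2k(3/\delta)^{k-1}\le(12/\delta)^{k-1}=m/2 .
\]
Let $W$ be as in Lemma~\ref{lem:single}, and let $\Phi$ consist of this set and the columns $w_i$ with $i\le m/2$. By maximality, every vector $z$ is within $\delta\|z\|$ of $\spn_1(\Phi)$. For unit vectors $x$ and $v$, the vector $x+2\delta v$ is therefore within $2\delta$ of some $y\in\spn_1(\Phi)$. This $y$ satisfies $\langle y-x,v\rangle\ge0$ and $\|y-x\|\le4\delta$. By Fact~\ref{fact:hull} and scaling, $\Phi$ $4\delta$-rounds every vector.

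We run Algorithm~\ref{alg:round}, keeping the columns with $i\le m/2$ exact. By \eqref{eq:lev} we can take $\tau=32\delta^2k/m$. Then $k\tau\le0.32/60<1/100$, and Lemma~\ref{lem:single} gives a sketch with error $O(\delta^2k/m)$.
\end{proof}

\section{General Sparsity}
We now allow $s$ non-zeros per column, and keep $k$ fixed. For $1\le s<r$, define
\[
f_{r,s}(m)=\begin{cases}m^{-(r+s)/(r-s)}&\text{if }s=1,\\[2pt] m^{-(r+s)/(r-s)}/\log m&\text{if }s\ge2.\end{cases}
\]

\begin{theorem}\label{thm:general}
For $1\le s<k$ and $m\ge m_0(k)$, we have $\Err^*_{k,s}(m)=\Theta_k(f_{k,s}(m))$.
\end{theorem}

The logarithm has the following source. A dictionary of $m$ atoms can round all vectors in $\R^k$ to precision about $m^{-s/(k-s)}$. For $s\ge2$, it can also be tailored to do better on any given set of much fewer than $m\log m$ vectors. So the columns of $W$ that determine the error have index about $m\log m$, and by \eqref{eq:lev} their squared norms are $O_k(1/(m\log m))$. Throughout this section, $D=r-s$.

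\subsection{Upper bound}
\begin{lemma}\label{lem:dict}
Let $1\le s<r$ and let $M\ge1$ be real.
\begin{enumerate}
\item[(a)] There is a dictionary $\Phi$ with $O_r(M)$ atoms such that every $x\in\R^r$ is within $O_r(M^{-s/D})\|x\|$ of $\spn_s(\Phi)$.
\item[(b)] Let $s\ge2$, and let $1\le j\le M^{1/6}$ be an integer. For any set of at most $jM$ target vectors, there is a dictionary $\Phi$ with $O_r(M)$ atoms such that every target $x$ is within $O_r(M^{-(s+\frac1{2j})/D})\|x\|$ of $\spn_s(\Phi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By compactness, finitely many rotations of the open cone $\{x:0<x_a<2x_b\text{ for all }a,b\}$ cover the unit sphere. We build one dictionary for each rotation and take the union. After rotating and scaling, we may thus assume that $x=(y,z)$ with $y\in[1,2]^s$ and $z\in[1,2]^D$.

(a) Let $\eta=M^{-1/D}$ and $z_0=z$. For $l=1,\dots,s$, round the coordinates of $z_{l-1}/y_l$ toward zero to get $q_l\in\eta^l\mathbb Z^D$, and let $z_l=z_{l-1}-y_lq_l$. Then $\|z_l\|_\infty\le2\eta^l$ and $\|q_l\|_\infty\le2\eta^{l-1}$. So $q_l$ takes at most $(4/\eta+1)^D\le5^DM$ values. We use all possible vectors $(e_l,q_l)$ as atoms. The claim follows from
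\[
x-\sum_{l=1}^sy_l\,(e_l,q_l)=(0,z_s).
\]

(b) Perform the first $s-1$ steps above, and keep the atoms with $l\le s-2$. Split the targets into groups of size at most $j$, so that the targets in a group have the same $q_{s-1}$. At most $M+5^DM$ groups are needed. Each group will get one atom of its own, of the form $(e_{s-1},q_{s-1}+\eta^{s-1}v)$ with $v\in[0,1]^D$. All groups will share atoms of the form $(e_s,\eta^{s-1}u)$. If a target $x$ uses these two atoms in its last two steps, with coefficients $y_{s-1}$ and $y_s$, then its residual is
\begin{equation}\label{eq:res}
\big(0,\ y_s\eta^{s-1}(g_x(v)-u)\big),\qquad\text{where}\quad g_x(v)=\frac{\eta^{1-s}z_{s-1}-y_{s-1}v}{y_s}\in[-4,4]^D .
\end{equation}

Partition $\R^D$ into cubes of side $\omega=M^{-(1+\frac1{2j})/D}$. At most $(10/\omega)^D$ of them meet $[-4,4]^D$. Mark each of these independently with probability $M^{-1/(2j)}$, and add the atom $(e_s,\eta^{s-1}u)$ for the center $u$ of each marked cube. In expectation this adds at most $10^DM$ atoms.

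Fix a group. We say that $v$ \emph{visits} the cubes containing the points $g_x(v)$, for $x$ in the group. Call $v$ \emph{good} if all the cubes it visits are marked. There are at most $j$ such cubes, so $v$ is good with probability at least $M^{-1/2}$. By \eqref{eq:res}, a good $v$ gives every target in the group a residual of norm $O_r(\eta^{s-1}\omega)$, as required.

We look for a good $v$ in the grid $\omega\mathbb Z^D\cap[0,1]^D$, which has at least $M$ points. The preimage of a cube under $g_x$ is a cube of side at most $2\omega$, so it contains at most $3^D$ grid points. Hence each grid point shares a visited cube with at most $3^Dj^2$ grid points, including itself. Greedily, and without looking at the marks, we choose at least $M/(3^Dj^2)$ grid points that visit pairwise disjoint sets of cubes. These points are good independently. The probability that none of them is good is at most
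\[
\exp\big(-\sqrt M/(3^Dj^2)\big)\le3^Dj^2/\sqrt M .
\]
If none is good, we add the targets of the group themselves as atoms. Over all groups, this adds at most $jM\cdot3^Dj^2/\sqrt M\le3^DM$ atoms in expectation. So some marking gives $O_r(M)$ atoms in total.
\end{proof}

\begin{lemma}\label{lem:unbiased}
For $M\ge M_0(r)$, the dictionaries in Lemma~\ref{lem:dict} can be chosen to $O_r(M^{-s/D})$-round every vector in case (a), and to $O_r(M^{-(s+\frac1{2j})/D})$-round every target in case (b).
\end{lemma}
\begin{proof}
Let $\delta$ be the relative error that Lemma~\ref{lem:dict} guarantees with $2^rM$ in place of $M$. It does not depend on the targets, and $2\delta\sqrt r\le1$ for large $M$. Replace each $x$ by the $2^r$ vectors $x+2\delta\|x\|\sigma$ with $\sigma\in\{\pm1\}^r$, and apply that lemma to them. Each has norm at most $2\|x\|$, and so is within $2\delta\|x\|$ of some $y_\sigma\in\spn_s(\Phi)$. Then $\|y_\sigma-x\|=O_r(\delta)\|x\|$, and $\sigma_a(y_\sigma-x)_a\ge0$ for every coordinate $a$. Given $v$, choosing $\sigma$ to agree with the signs of $v$ gives $\langle y_\sigma-x,v\rangle\ge0$. Now apply Fact~\ref{fact:hull}.
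\end{proof}

\begin{lemma}\label{lem:round}
Let $1\le s<r$ and $m\ge m_0(r)$. For every $W\in\R^{r\times n}$ with orthonormal rows, Algorithm~\ref{alg:round} can be run so that, always,
\[
\max_i\|\Delta_i\|^2=O_r(f_{r,s}(m))\qquad\text{and}\qquad\|\Delta\|_F=O_r(m^{-s/D}).
\]
\end{lemma}
\begin{proof}
Let $M=cm$ for a small constant $c=c(r)$. We keep the columns with $i\le M$ exact by making them atoms, and we add the dictionary of Lemma~\ref{lem:unbiased}(a). By \eqref{eq:lev}, a column rounded with the latter has $\|\Delta_i\|^2=O_r(M^{-2s/D}/i)$. Note that $1+2s/D=(r+s)/(r-s)$. So this handles all $i>M$ when $s=1$. When $s\ge2$, it handles all $i>M\lambda$, where $\lambda=\log_2M$.

For $s\ge2$, split the indices $M<i\le M\lambda$ into classes $t=0,1,\dots$ according to
\[
M\lambda4^{-t-1}<i\le M\lambda4^{-t}.
\]
Let $M_t=M2^{-t}$ and $j_t=\lceil\lambda2^{-t}\rceil$, so that class $t$ has at most $j_tM_t$ members. A non-empty class has $4^t<\lambda$. For large $M$, this gives $M_t\ge\sqrt M$ and $j_t\le2\lambda2^{-t}\le M_t^{1/6}$, and hence $M_t^{1/(2j_t)}\ge2^{2^t/8}$. By Lemma~\ref{lem:unbiased}(b), a further $O_r(M_t)$ atoms $\delta_t$-round the columns of class $t$, where
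\[
\delta_t=O_r\big(M^{-s/D}\,2^{ts/D}\,2^{-2^t/(8D)}\big)=O_r(M^{-s/D}2^{-t}).
\]
For these columns, $\|\Delta_i\|^2\le\delta_t^2r/i=O_r(M^{-2s/D}/(M\lambda))$, as required.

The total number of atoms is $O_r(M+\sum_tM_t)=O_r(M)$, which is at most $m$ if $c$ is small. Every column satisfies $\|\Delta_i\|=O_r(M^{-s/D})\|w_i\|$, which gives the bound on $\|\Delta\|_F$.
\end{proof}

For fixed $r$, these proofs give an algorithm that computes $S$ from $W$ with an expected $\mathrm{poly}(n,m)$ arithmetic operations. The marking is repeated until the number of atoms is at most twice our bound on its expectation, and each $\tilde w_i$ is drawn from at most $2^r$ explicit points.

\subsection{Lower bound}
The atoms of a dictionary may be nearly dependent, and the entries of $S$ may be huge. We therefore count the products $\Phi S$ directly, using Warren's bound.

\begin{fact}[\cite{War68}; see~\cite{Alo95} for this form]\label{fact:warren}
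If $\ell\ge p$, then $\ell$ polynomials of degree at most $2$ in $p$ real variables take at most $(16e\ell/p)^p$ sign vectors in $\{-,0,+\}^\ell$.
\end{fact}

\begin{lemma}\label{lem:count}
There is an absolute constant $K>1$ with the following property. Let $n\ge r$ and $\beta=r-s-rm/n>0$, and fix a family of at most $Q^n$ patterns of size $m\times n$, where $Q\ge1$. Let $X$ be uniform in $[-1,1]^{r\times n}$, and let the columns of $U$ be an orthonormal basis of $\rowsp(X)$. With probability at least $0.9$, every $S$ supported on a pattern of the family satisfies
\[
\dist(U,S)^2=\Omega(r\delta^2),\qquad\text{where}\quad\delta=(QK^r)^{-1/\beta}.
\]
\end{lemma}
\begin{proof}
Let $N=rn$ and $p=rm+sn$, so that $N-p=\beta n$. Fix a pattern. The $N$ entries of $\Phi S$ are quadratic polynomials in the $p$ free entries of $\Phi$ and $S$. Subtract from each entry each of the at most $3/\delta$ multiples of $\delta$ in $[-1,1]$. By Fact~\ref{fact:warren} and $(N/p)^p\le e^N$, the resulting polynomials take at most
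\[
\big(48eN/(\delta p)\big)^p\le(48e^2)^N\delta^{-p}
\]
sign vectors. Clip the entries of $\Phi S$ to $[-1,1]$, which can only bring this matrix closer to $X$. The sign vector confines the clipped matrix to a cube of side $\delta$. So if $\|X-\Phi S\|_F\le\delta\sqrt N$, then $X$ is within $2\delta\sqrt N$ of the center of one of these cubes. A ball of this radius has volume at most $(2\delta\sqrt{2\pi e})^N$, and hence contains $X$ with probability at most $(5\delta)^N$.

By a union bound, the probability that $\|X-\Phi S\|_F\le\delta\sqrt N$ for some $\Phi$ and some allowed $S$ is at most
\[
Q^n(240e^2)^N\delta^{\beta n}=(240e^2/K)^N\le1/20,
\]
if $K=4800e^2$. Also, $X$ has rank $r$ almost surely, and $\|X\|=O(\sqrt n)$ with probability at least $19/20$~\cite[Theorem~4.4.5]{Ver18}. Outside the two bad events, since $X=XUU^\top$, every $\Phi$ and every allowed $S$ satisfy
\[
\delta\sqrt{rn}<\|X-XU\Phi S\|_F\le\|X\|\cdot\|U^\top-\Phi S\|_F=O(\sqrt n)\,\|U^\top-\Phi S\|_F .\qedhere
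\]
\end{proof}

\begin{lemma}\label{lem:subspace}
Let $1\le s<r$ and $m\ge m_0(r)$. There is $U\in\R^{n\times r}$ with orthonormal columns such that $\dist(U,S)^2=\Omega_r(m^{-2s/D})$ for every $s$-sparse $S$ with $m$ rows. Moreover, $n\ge2m$ and $m^{-2s/D}/n=\Omega(f_{r,s}(m))$.
\end{lemma}
\begin{proof}
For $s=1$ this is Lemma~\ref{lem:pack}. For $s\ge2$, apply Lemma~\ref{lem:count} to all patterns, with $Q=m^s$ and $n=\lceil m\ln m\rceil$. Then $\beta\ge D-r/\ln m$, so $1/\beta\le1/D+O_r(1/\ln m)$ and $\delta=\Omega_r(m^{-s/D})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $r=k$. Lemma~\ref{lem:round} gives $\tau=O_k(f_{k,s}(m))$, so for large $m$ Lemma~\ref{lem:single} gives the upper bound. Lemmas~\ref{lem:hard} and~\ref{lem:subspace} give the lower bound.
\end{proof}

\section{Fixed Positions}\label{sec:fixed}
Next we consider the setting of~\cite{IVY19}, where the pattern is drawn without regard to the data. None of the improvements above survives this restriction.

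\begin{theorem}\label{thm:fixed}
Let $1\le s<k\le m$ and $n\ge2km/(k-s)$. For every distribution of $m\times n$ patterns, there is a matrix $A$ such that, with probability at least $0.9$, every $S$ supported on the pattern has $\Err(S,A)\ge ck/m$. The constant $c>0$ is absolute if $s\le k/2$, and otherwise depends only on $k$.
\end{theorem}
\begin{proof}
We may assume $n=\lceil2km/(k-s)\rceil$, since $A$ can be padded with zero rows. Apply Lemma~\ref{lem:count} to a single pattern, with $r=k$ and $Q=1$. Here $\beta\ge(k-s)/2$, so $\delta\ge K^{-2k/(k-s)}$. The law of $U$ does not depend on the pattern. By averaging, some fixed $U$ satisfies the conclusion with probability at least $0.9$ over the pattern. For $A=I+UU^\top$, Lemma~\ref{lem:hard} then gives $\Err(S,A)=\Omega(k\delta^2/n)$. If $s\le k/2$, then $\delta\ge K^{-4}$ and $n\le4m$.
\end{proof}

For $s=1$ and uniformly random positions, collisions also force $m=\Omega(k^2)$~\cite{LLLVW23}, while random signs succeed with constant probability at $m=O(k^2+k/\eps)$~\cite{CW13,MM13,NN13}. So for $k\ge2$, the worst-case number of rows is $\Theta(k^2+k/\eps)$ both before and after the values are trained.

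The condition $s<k$ is necessary. If $s\ge k$, take a dictionary in which any $k$ atoms are linearly independent. Then $\Phi S=U^\top$ can be solved on every pattern, and the error is zero.

Theorem~\ref{thm:fixed} does not conflict with the experiments of~\cite{IVY19}. For $s=1$ its hard matrices have only $O(m)$ non-zero rows, and values alone can help a lot when the leverage is spread over many more rows. The following choice of values is in the spirit of~\cite{IWW21}.

\begin{lemma}
Let $s=1$, let $k$ divide $m$, and let the positions be independent and uniform. Suppose that the matrix $U$ of the top $k$ left singular vectors of $A$ has squared row norms at most $\mu\le1/(100k^2)$. With probability at least $0.9$, some choice of values gives $\Err(S,A)\le80k\mu$.
\end{lemma}
\begin{proof}
Let $W=U^\top$, and let $\Phi$ contain each of $e_1,\dots,e_k$ exactly $m/k$ times. The position in column $i$ selects a uniformly random $e_a$. Give it the value $kU_{ia}$. Then $\E\tilde w_i=w_i$ and $\E\|\Delta_i\|^2=(k-1)\|w_i\|^2$, so Lemma~\ref{lem:single} applies with $\tau=k\mu$.
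\end{proof}

\section{Distributions of Matrices}
So far the sketch was fitted to one matrix. We now start from an arbitrary dense sketch $W$ with $r\ge k$ rows, for instance one trained on a distribution. We take its rows to be orthonormal, since the loss depends only on its row space.

We say that $W$ has \emph{gain at most $\gamma$} on $A$ if $\LL(W,A)=\|A-BWA\|_F^2$ for some $B$ with $\rank(B)\le k$ and $\|B\|\le\gamma$. The top $k$ left singular vectors of $A$ have gain at most $1$. In general, taking $B=\SCW(W,A)(WA)^\dagger$ bounds the gain by $\|A\|$ divided by the least non-zero singular value of $WA$. Bounded gain is thus an analogue, for several rows, of the robustness condition that~\cite{IVY19} impose on a single row.

\begin{theorem}\label{thm:dist}
Let $1\le k\le r$ and $1\le s<r$. There are $c,C,m_0>0$, depending only on $r$, such that the following hold for $m\ge m_0$ and $1\le\gamma\le c\,m^{s/(r-s)}$.
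\begin{enumerate}
\item[(a)] For every $W$ with $r$ orthonormal rows, there is a random $s$-sparse $S$ with $m$ rows such that, for every $A$ on which $W$ has gain at most $\gamma$,
\[
\E_S\,\LL(S,A)\le\big(1+C\gamma^2f_{r,s}(m)\big)\,\LL(W,A).
\]
\item[(b)] There are a matrix $W$ with $r$ orthonormal rows and a finitely supported distribution $\mathcal D$ such that $W$ has gain at most $\gamma$ and error zero on every matrix in the support, while every $s$-sparse $S$ with $m$ rows satisfies
\[
\E_{A\sim\mathcal D}\,\LL(S,A)\ge\big(1+c\gamma^2f_{r,s}(m)\big)\,\E_{A\sim\mathcal D}\,\LL(W,A)>0 .
\]
\end{enumerate}
\end{theorem}

The law of $S$ in part (a) does not depend on $A$. So for any distribution on which $W$ has gain at most $\gamma$, the bound also holds for the expected test loss, and the rounding needs no samples.

\begin{proof}[Proof of Theorem~\ref{thm:dist}(a)]
Use Lemma~\ref{lem:round}, so that $\tau=O_r(f_{r,s}(m))$. Let $B$ witness the gain, and let $R=A-BWA$. If $c$ is small, then always $\|\Delta B\|\le\gamma\|\Delta\|_F\le1/2$. The matrix $X=B(I+\Delta B)^{-1}$ has rank at most $k$ and norm at most $2\gamma$, and it satisfies $X=B-X\Delta B$. Since $\Phi SA=(I+\Delta B)WA+\Delta R$, we have $A-X\Phi SA=R-X\Delta R$. Therefore
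\[
\LL(S,A)\le\|R\|_F^2-2\langle R,B\Delta R\rangle+2\langle R,X\Delta B\Delta R\rangle+\|X\Delta R\|_F^2 .
\]
The second term has mean zero. The third is at most $4\gamma\|R\|_F\|\Delta B\|_F\|\Delta R\|_F$. By Cauchy--Schwarz, \eqref{eq:var} and $\|B\|_F\le\sqrt k\gamma$, its mean is at most $4\sqrt k\gamma^2\tau\|R\|_F^2$. The mean of the fourth is at most $4\gamma^2\tau\|R\|_F^2$. As $\|R\|_F^2=\LL(W,A)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}(b)]
Take $U\in\R^{n\times r}$ from Lemma~\ref{lem:subspace}. Append $4km$ new coordinates on which $U$ is zero, and let $W=U^\top$. The bound on $\dist(U,S)$ still holds, since restricting to the old coordinates cannot increase distances.

Let $F$ consist of $k$ distinct random columns of $U$. Independently, let $G$ consist of $k$ distinct random standard basis vectors on the new coordinates. Both choices are uniform. Define
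\[
H=\gamma^{-1}F+\sqrt{1-\gamma^{-2}}\,G,\qquad T=I-FF^\top-GG^\top,\qquad A=2HH^\top+T .
\]
The columns of $H$ are orthonormal, $T$ is a projection, and $TH=0$. So $[A]_k=2HH^\top$, and the optimal loss is $\tr\,T=n+4km-2k=\Theta_r(n)$ for every $A$. The rows of $F^\top$ are rows of $W$, and $\gamma HF^\top A=[A]_k$. Hence $W$ has error zero and gain at most $\gamma$.

Fix $S$. Let $P$ be the projection onto the row space of the matrix obtained from $S$ by zeroing the old coordinates. Then $\E\|PG\|_F^2\le km/(4km)=1/4$, so $\|PG\|_F^2\le1/2$ with probability at least $1/2$. Suppose this happens, and let $w\in\rowsp(S)$ have part $w'$ on the new coordinates. Then $\|G^\top w\|^2=\|G^\top Pw'\|^2\le\|w'\|^2/2$, and so
\begin{equation}\label{eq:G}
\|G^\top w\|^2\le\|w'\|^2-\|G^\top w\|^2\le\|Tw\|^2 .
\end{equation}
Independently, with probability at least $1/r$, the matrix $F$ contains a column of $U$ farthest from $\rowsp(S)$. In that case
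\begin{equation}\label{eq:F}
\dist(F,S)^2\ge\dist(U,S)^2/r=\Omega_r(m^{-2s/(r-s)}).
\end{equation}

Assume that both events occur. Write $\SCW(S,A)=AZZ^\top$, where $Z$ has $k'\le k$ columns, and let $t=\|TZ\|_F$. The columns of $Z$ lie in the range of $A$, so $Z^\top HH^\top Z+Z^\top TZ=I$. It follows that
\[
\LL(S,A)=\|A\|_F^2-\|AZ\|_F^2=\tr\,T+4(k-k')+3t^2 .
\]
Suppose that $k'=k$ and $t\le1/10$. Write $Z^\top=YA$, where the rows of $Y$ are in $\rowsp(S)$. Then $YT=Z^\top T$ and $2YH=Z^\top H$. So $\|YT\|_F=t$, and $\|YG\|_F\le t$ by \eqref{eq:G}. The least singular value of $YH$ is at least $\frac12\sqrt{1-t^2}\ge0.49$. Hence that of $YF=\gamma(YH-\sqrt{1-\gamma^{-2}}\,YG)$ is at least $\gamma/3$. From $Y=YFF^\top+YGG^\top+YT$ we get
\[
\dist(F,S)^2\le\|(YF)^{-1}Y-F^\top\|_F^2\le18t^2/\gamma^2 .
\]
In all cases, therefore,
\[
\LL(S,A)-\tr\,T\ge\min\Big\{\frac3{100},\ \frac{\gamma^2}6\dist(F,S)^2\Big\}=\Omega_r(\gamma^2m^{-2s/(r-s)}),
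\]
by \eqref{eq:F} and $\gamma\le m^{s/(r-s)}$. This holds with probability at least $1/(2r)$, and the left side is never negative. Taking expectations and dividing by $\tr\,T=\Theta_r(n)$ gives $\Omega_r(\gamma^2f_{r,s}(m))$, by Lemma~\ref{lem:subspace}.
\end{proof}

\section{Conclusions}
We determined the best worst-case accuracy of sparse learned sketches for low-rank approximation. With $s<k$ non-zeros per column, training the values leaves the error at order $1/m$. Training the positions as well lowers it to order $m^{-(k+s)/(k-s)}$, divided by $\log m$ when $s\ge2$. The same rates give the cost of making a dense learned sketch sparse.

Two questions remain. First, the constants in Theorems~\ref{thm:general} and~\ref{thm:dist} grow quickly with $k$ and $r$, and we do not know a formula for $s\ge2$ that is uniform in all parameters, as Theorem~\ref{thm:one} is. Second, we have not run experiments, and it would be useful to compare direct training of a sparse sketch with training a dense one and rounding it.

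\end{document}
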